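# The Exact Order of the $N$-Dip for Every Continuous Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $N$-dip is the Kolmogorov distance from an empirical distribution function to the distributions with at most $N$ modes. Greene, Finak and Gottardo showed that it is $o_p(n^{-1/2})$ for certain smooth $N$-modal densities. We find its exact order for every continuous sampling distribution, every $N$ and every sample size $n$. Up to an additive term $(\log n)/n$, the $N$-dip is comparable to a deterministic critical radius. The constants of comparison depend only on the confidence level.

As consequences, we characterize the distributions for which the $N$-dip is $o_p(n^{-1/2})$, and show that $(\log n/n)^{2/3}$ is the fastest possible rate. Under conditions weaker than those of Greene, Finak and Gottardo, we obtain the exact rate jointly in $n$ and $N$. When $N$ is the true number of modes, we also obtain the limit distribution.

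## 1 Introduction

This paper determines the size of the $N$-dip, a statistic that Greene et al. [2018] introduced to count modes in their clustering algorithm SCAMP. We first recall what is known about it.

Let $F_n$ be the empirical distribution function (df) of $n$ independent observations from $F$, and let $\mathcal U_N$ be the class of dfs with at most $N$ modes. The $N$-dip $D_N(F_n)$ is the uniform distance from $F_n$ to $\mathcal U_N$. For $N=1$ it is the dip of Hartigan and Hartigan [1985].

Theorem 2 of Greene et al. [2018], which extends Theorem 5 of Hartigan and Hartigan, concerns $F\in\mathcal U_N$. It assumes that $F$ has a non-zero derivative of some order at least two at each of its $N$ modes and $N-1$ antimodes. It also assumes that $|(\log F')'|$ is bounded away from zero outside every neighborhood of those points. The conclusion is
$$\sqrt n\,D_N(F_n)\to_p0. \tag{1}$$

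More is known in special cases. For smooth unimodal densities, Cheng and Hall [1998] found the limit distribution of the dip at rate $n^{-3/5}$, and Cheng and Hall [1999] treated a mode accompanied by a shoulder. For several non-degenerate modes, Ameijeiras-Alonso et al. [2019] calibrate the related excess mass statistic of Müller and Sawitzki [1991]. They require the number of modes tested to be the true number.

Upper bounds also follow from work on the distance between $F_n$ and its least concave majorant. This distance is $o_p(n^{-1/2})$ for strictly concave $F$ [Beare and Fang, 2017], and $O((\log n/n)^{2/3})$ under curvature conditions [Kiefer and Wolfowitz, 1976; Fang, 2019].

For general $F$ and $N$, the available tool is the inequality
$$|D_N(F_n)-D_N(F)|\le\sup_x|F_n(x)-F(x)|=O_p(n^{-1/2}). \tag{2}$$
Bauer et al. [2017] use its analogue in regression, and point out that it can be arbitrarily far from sharp for a particular signal. To our knowledge, matching upper and lower bounds that hold for all continuous $F$ have not been given, even for $N=1$.

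### 1.1 Outline of Paper

Section 2 defines the critical radius and states the results. Section 3 works out four examples, and Section 4 discusses limitations. All proofs are in the appendix.

### 1.2 Summary of Contributions

Our replacement for (1) is:

- **General.** Theorem 1 needs no smoothness, tail or modality assumption.
- **Two-sided.** The same deterministic quantity bounds the $N$-dip from above and below.
- **Uniform.** The constants do not depend on $F$, $N$ or $n$, so $F$ and $N$ may vary with the sample size.
- **Explicit.** For the distributions covered by (1), Theorem 3 gives the rate and the limit law. Modes, antimodes and shoulders may be flat to any finite order.

## 2 Counting Valleys

We start informally. The $N$-dip exceeds a threshold $t$ roughly when the data show $N$ valleys of depth $t$. Some valleys are inherited from $F$. Others are created by sampling, on intervals where $F$ is within $t$ of a straight line.

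On an interval of probability $p$, the sampling error has size $\sqrt{p/n}$. The chance that it creates a valley of depth $t$ is therefore roughly $\exp(-nt^2/p)$. We will show that the $N$-dip has the order of the largest $t$ at which the two counts add up to $N$.

For bounded functions put $\rho(G,H)\equiv\sup_x|G(x)-H(x)|$. For $I=[a,b]$, write $|I|$ for its length and $H(I)\equiv H(b)-H(a)$. We call $F(I)$ the *mass* of $I$. A *family* is a finite collection of compact intervals with disjoint interiors.

Throughout, $F$ is a continuous df, $n\ge2$, and $\ell_n\equiv(\log n)/n$.

**Definition 1** ($N$-dip; Greene et al. [2018]). A df belongs to $\mathcal U_N$ if there are points $m_1\le c_1\le m_2\le\dots\le c_{N-1}\le m_N$ such that it is alternately convex and concave on the $2N$ closed intervals they determine, beginning with convex on $(-\infty,m_1]$. For a df $H$, set $D_N(H)\equiv\inf_{G\in\mathcal U_N}\rho(H,G)$.

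**Definition 2** (Bends, flat intervals and valleys). For $a<x<b$ and $\lambda=(b-x)/(b-a)$, the *bend* of $H$ is its height above the chord:
$$\beta_H(a,x,b)\equiv H(x)-\lambda H(a)-(1-\lambda)H(b)=\lambda H([a,x])-(1-\lambda)H([x,b]).$$
An interval is *$t$-flat* for $H$ if all bends within it lie in $[-t,t]$. An interval $[a,b]$ is a *$t$-valley* of $H$ if, for some $c\in(a,b)$, there is a bend greater than $t$ within $[a,c]$ and a bend less than $-t$ within $[c,b]$. Let $\nu_t(H)$ be the largest size of a family of $t$-valleys of $H$.

When no function is named, these terms refer to $F$.

**Definition 3** (Critical radius). Let
$$w_n(t)\equiv\sup_{\mathcal I}\sum_{I\in\mathcal I}\exp\left(-\frac{nt^2}{F(I)}\right),$$
where $\mathcal I$ ranges over families of $t$-flat intervals, and intervals of mass zero contribute zero. The *critical radius* is
$$r_{n,N}(F)\equiv\sup\left\{t>0:\ \nu_t(F)+w_n(t)\ge N-\tfrac12\right\}.$$

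A bend of a df $H$ within $I$ is at most $H(I)$ in absolute value. Together with $e^{-x}\le1/x$, this gives
$$\nu_t(F)\le1/t,\qquad w_n(t)\le1/(nt^2). \tag{3}$$
For $t\le1/n$, intervals of mass $nt^2$ are $t$-flat, so $w_n(t)\to\infty$ as $t\to0$. Hence $0<r_{n,N}(F)<\infty$.

The first lemma translates between dips and valleys. It is a coarse version of the known description of minimal modality by taut strings [Davies and Kovac, 2004; Bauer et al., 2017].

**Lemma 1.** *Let $H$ be a df and $t>0$.*

*(i) If $\nu_t(H)\ge N$, then $D_N(H)\ge t/2$.*

*(ii) If $H$ is continuous and $\nu_t(H)<N$, then $D_N(H)\le t$. Almost surely, $\nu_t(F_n)<N$ implies $D_N(F_n)\le t+3/n$.*

*(iii) If $H$ is continuous and $D_N(H)=0$, then $H\in\mathcal U_N$.*

The next two lemmas count the valleys of $F_n$ on either side of the critical radius.

**Lemma 2.** *For $\delta\in(0,1)$ there are $A,L$, depending only on $\delta$, with the following property. If $t\ge L\ell_n$ and $t>r_{n,N}(F)$, then $P(\nu_{2At}(F_n)<N)\ge1-\delta$.*

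**Lemma 3.** *For $\delta\in(0,1)$ there are $\epsilon,L>0$, depending only on $\delta$, with the following property. If $t\ge L\ell_n$ and $\nu_t(F)+w_n(t)\ge N-\frac12$, then $P(\nu_{\epsilon t}(F_n)\ge N)\ge1-\delta$.*

Together they give the main result.

**Theorem 1.** *For every $\delta\in(0,1)$ there is a constant $C$, depending only on $\delta$, such that for every continuous df $F$, every $N\ge1$ and every $n\ge2$,*
$$P\left(\frac1C\le\frac{D_N(F_n)+\ell_n}{r_{n,N}(F)+\ell_n}\le C\right)\ge1-\delta.$$

The second theorem says exactly when (1) holds. It also shows that $\ell_n$ is negligible whenever $F$ and $N$ are fixed.

**Theorem 2.** *Fix a continuous df $F$ and $N\ge1$.*

*(i) $\sqrt nD_N(F_n)\to_p0$ if and only if $F\in\mathcal U_N$ and $F$ is not affine on any interval of positive mass.*

*(ii) $\liminf_n r_{n,N}(F)/\ell_n^{2/3}>0$. Consequently $D_N(F_n)/r_{n,N}(F)$ and its reciprocal are both $O_p(1)$.*

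The sufficiency in (i) is the multimodal counterpart of the result of Beare and Fang [2017] mentioned above. To evaluate the radius for smooth densities, we need to know how much mass a flat interval can carry.

**Lemma 4.** *Suppose that on a $t$-flat interval $I$ the density $f$ is monotone and differentiable, with $|f'|\ge bf^2$ for some $b\in(0,1]$. Then $F(I)\le3\sqrt{t/b}$.*

**Definition 4** (Regular distributions). $F$ is *regular* if it has a differentiable density $f$ on $\mathbb R$ and there is a finite set $\mathcal Z$ such that:

1. $f$ is monotone on each component of $\mathbb R\setminus\mathcal Z$.
2. At each $z\in\mathcal Z$, we have $F''(z)=\dots=F^{(k_z-1)}(z)=0\ne F^{(k_z)}(z)$ for some $k_z\ge3$.
3. Outside each neighborhood of $\mathcal Z$, we have $|f'|\ge bf^2$ for some $b>0$.

The *order* of $F$ is $k\equiv\max\{k_z:f(z)>0\}$, and $\mathcal Z_*\equiv\{z\in\mathcal Z:k_z=k,\ f(z)>0\}$. The *number of modes* is the least $M$ with $F\in\mathcal U_M$.

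The hypotheses of (1) imply regularity, because $f$ is then bounded and $F''$ vanishes at the modes and antimodes. Definition 4 also allows shoulders and polynomial tails. Its third condition is the curvature condition of Kiefer and Wolfowitz [1976].

Say that a continuous function on $[-T,T]$ has *the shape of $u^k$* if it is convex, for $k$ even, or concave to the left of some point of $[-T,T]$ and convex to its right, for $k$ odd. For a standard two-sided Brownian motion $W$, define the increasing limit
$$\zeta_k\equiv\lim_{T\to\infty}\ \inf_g\ \sup_{|u|\le T}|W(u)+u^k-g(u)|,$$
where $g$ ranges over the functions with the shape of $u^k$.

**Theorem 3.** *Let $F$ be regular, with order $k$ and $M$ modes.*

*(i) For all $n$ and all $N\ge M$, with $s\equiv N-M+1$,*
$$r_{n,N}(F)\asymp\min\left\{n^{-k/(2k-1)}s^{-(k-2)/(2k-1)},\ (ns)^{-1/2}\right\},$$
*where the implied constants depend only on $F$.*

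*(ii) We have $0<\zeta_k<\infty$ almost surely. For independent copies $\zeta_{k,z}$ of $\zeta_k$,*
$$n^{k/(2k-1)}D_M(F_n)\to_d\max_{z\in\mathcal Z_*}\left(\frac{k!\,f(z)^k}{|F^{(k)}(z)|}\right)^{1/(2k-1)}\zeta_{k,z}.$$

For $M=1$ and $k=3,4$, the limits in (ii) are due to Cheng and Hall [1998, 1999], under their regularity conditions. We use the same local rescaling.

## 3 Examples

### 3.1 The Uniform Distribution

Here $\nu_t(F)=0$, and every subinterval of $[0,1]$ is flat. Using $3N$ equal intervals for the lower bound and (3) for the upper bound gives
$$(3nN)^{-1/2}\le r_{n,N}(F)\le(nN/2)^{-1/2}.$$
So the $N$-dip has exact order $(nN)^{-1/2}$ whenever $N=o(n/\log^2n)$.

### 3.2 Gaussian Mixtures

A finite Gaussian mixture is regular, since its density is analytic and $|f'|/f^2\to\infty$ in the tails. If $f''\ne0$ at each critical point, then $k=3$. The $N$-dip then has order $n^{-3/5}s^{-1/5}$ for $s\le n^{1/3}$, and order $(ns)^{-1/2}$ for $n^{1/3}\le s=o(n/\log^2n)$. In particular, allowing a fixed number of superfluous modes does not change the rate.

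### 3.3 The Laplace Distribution

Lemma 4, applied on each half-line, shows that $t$-flat intervals have mass at most $6\sqrt t$. Since $e^{-x}\le(2/x)e^{-x/2}$,
$$w_n(t)\le\frac2{nt^2}\exp(-nt^{3/2}/12).$$
This is below $1/2$ once $t$ exceeds a large multiple of $\ell_n^{2/3}$. The lower bound in Theorem 2(ii) is therefore attained.

### 3.4 The Cantor Distribution

Each of the $2^m$ intervals at stage $m$ of the Cantor construction is a $t$-valley for $t<2^{-m}/6$. With (3), this gives $r_{n,N}(F)\asymp1/N$ for $N\le n$. The $N$-dip thus has order $1/N$ for all $N=o(n/\log n)$. The bound (2) gives no lower bound once $N\gg\sqrt n$.

## 4 Concluding Discussion

The order of the $N$-dip is governed by two features of $F$: the number of its valleys and the masses of its flat intervals. Smoothness is needed only to evaluate these quantities and to identify a limit distribution.

Theorem 1 does not resolve dips smaller than $(\log n)/n$, and it does not cover distributions with atoms. The constants in our proof are too large to supply practical critical values. We have also not identified the limit distribution for $N>M$, although Theorem 3 gives the rate.

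## A Appendix

### A.1 Standard Facts

GCM and LCM denote the greatest convex minorant and the least concave majorant. On an interval, $H-\mathrm{GCM}(H)\le t$ exactly when all bends are at most $t$, and symmetrically for the LCM. We also use $|\beta_G-\beta_H|\le2\rho(G,H)$.

Let $H_n$ be a continuous df within $1/n$ of $F_n$. Almost surely, one is obtained by linear interpolation.

*Bernstein's inequality.* Let $\bar\xi$ be the mean of $n$ independent centered variables, each bounded by $1$ in absolute value and with variance at most $v$. Then
$$P(\bar\xi\ge s)\le\inf_{\theta>0}Ee^{\theta(\bar\xi-s)}\le\exp\left(-\frac{ns^2}{2v+2s/3}\right).$$

*A maximal inequality.* For the uniform empirical df $U_n$ and $[v,v+q]\subset[0,1]$,
$$P\left(\sup_{0\le u\le q}|U_n(v+u)-U_n(v)-u|>s\right)\le2\exp\left(-\frac{ns^2}{8(q+s)}\right). \tag{4}$$
To see this, we may take $v=0$. For $q\le1/2$, apply Doob's inequality and Bernstein's bound to the martingale $(U_n(u)-u)/(1-u)$. For $q>1/2$, use $P(\sup_u|U_n(u)-u|>s)\le2e^{-2ns^2}$ [Massart, 1990].

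*Slud's inequality* [Slud, 1977]. If $\pi\le1/2$ and $j$ is an integer with $m\pi\le j\le m(1-\pi)$, then
$$P(\mathrm{Bin}(m,\pi)\ge j)\ge1-\Phi(x)\ge\tfrac14e^{-x^2},\qquad x=\frac{j-m\pi}{\sqrt{m\pi(1-\pi)}}. \tag{5}$$
The second inequality follows from $(2\Phi(x)-1)^2\le1-e^{-x^2}$, which compares the Gaussian measures of a square and its circumscribed disc.

*Strong approximation* [Komlós et al., 1975]. On a suitable probability space there are Brownian bridges $B_n$ with $\sup|F_n-F-n^{-1/2}B_n\circ F|=O_p(\ell_n)$.

### A.2 Proofs

**Proof of Lemma 1**

(i) Suppose $G\in\mathcal U_N$ and $\rho(G,H)\le t/2$. Let $[a,b]$ be a $t$-valley of $H$ with cut point $c$. Then $G$ is not convex on $[a,c]$ and not concave on $[c,b]$. If $(a,b)$ contained none of the antimodes $c_j$ of $G$, then $G$ would be convex and then concave on $[a,b]$, a contradiction. Hence $\nu_t(H)\le N-1$.

(ii) Fix $t'>t$ and put $y_0=-\infty$. Given $y_{j-1}<\infty$, let $y_j$ be the supremum of the $y$ such that $(-1)^{j-1}\beta_H\le t'$ for all triples between $y_{j-1}$ and $y$.

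Since $H$ is uniformly continuous, so is $\beta_H$, and $y_j>y_{j-1}$. If $y_j$ is finite, the supremum of $(-1)^{j-1}\beta_H$ on the $j$th piece therefore equals $t'$. A finite $y_{2N}$ would produce a family of $N$ $t$-valleys, so $y_j=\infty$ for some $j\le2N$. If this $j$ is odd, cut the last piece once more, at a point $y$ with $1-H(y)\le t'$.

Replace $H$ by its GCM on the odd pieces and by its LCM on the even pieces. These functions are continuous and non-decreasing, and agree with $H$ at the cut points. They form a df in $\mathcal U_N$ within $t'$ of $H$. Now let $t'\downarrow t$.

For the empirical statement, apply this to $H_n$, using $\nu_{t+2/n}(H_n)\le\nu_t(F_n)$.

(iii) Take $G_i\in\mathcal U_N$ converging uniformly to $H$, along a subsequence on which the $2N-1$ cut points converge in $[-\infty,\infty]$. The limit $H$ has the required shape on each limiting piece. A df that is concave on a left half-line, or convex on a right half-line, is constant there. So some cut point is finite, and each infinite one can be moved to the nearest finite one. $\square$

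**Proof of Lemma 2**

Write $E_n\equiv F_n-F$. Call an interval *$\tau$-quiet* if it is $2\tau$-flat and is not a $\tau$-valley. Call it *$\tau$-noisy* if it is $\tau$-quiet and $|E_n(I)|>\tau$. Let $Q_\tau(O)$ be the largest size of a family of $\tau$-noisy intervals in $O$.

**Step 1: a spurious bend contains a noisy interval.** As in Kiefer and Wolfowitz [1976], we weigh curvature against increments of $E_n$. Suppose all bends of $F$ in $[a,b]$ are at least $-\tau$, while $\beta_{F_n}(a,x,b)<-2\tau$. We claim that $[a,b]$ contains a $\tau$-noisy interval.

Let $G$ be the LCM of $F$ on $[a,b]$, so that $0\le G-F\le\tau$. Let $\theta$ be a supporting slope of $G$ at $x$. The function $G(y)-\theta y$ rises monotonically by some $u\ge0$ on $[a,x]$, and falls monotonically by some $v\ge0$ on $[x,b]$.

Cut these two intervals into at most $1+u/\tau$ and $1+v/\tau$ pieces, on each of which that function changes by at most $\tau$. On each piece, $F(y)-\theta y$ stays in a band of width $2\tau$, and no bend of $F$ is below $-\tau$. So each piece is $\tau$-quiet.

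If no piece is noisy, then at the triple $(a,x,b)$,
$$\beta_{E_n}\ge-\lambda(u+\tau)-(1-\lambda)(v+\tau)=-\beta_G-\tau.$$
Since $\beta_F\ge\beta_G-\tau$, this gives $\beta_{F_n}\ge-2\tau$, a contradiction. The claim with all signs reversed is proved in the same way.

It follows that every $2\tau$-valley of $F_n$ either is a $\tau$-valley of $F$ or contains a $\tau$-noisy interval. Thus
$$\nu_{2\tau}(F_n)\le\nu_\tau(F)+Q_\tau(\mathbb R). \tag{6}$$

**Step 2: counting noisy intervals.** Let $\tau\ge1/n$, let $O$ be a compact interval, and put $a_0=1/1024$. We construct a non-random family $\mathcal I$ of at most $3n$ $\tau$-quiet intervals in $O$ such that
$$EQ_\tau(O)\le C_0\sum_{I\in\mathcal I}e^{-a_0n\tau^2/F(I)}+C_0n^3e^{-a_0n\tau}, \tag{7}$$
with $C_0$ an absolute constant.

Quietness passes to subintervals and to increasing limits, and it holds when $F(I)\le\tau$. We can therefore cut $O$ from left to right into quiet *cells*, each as long as possible. All but the last have mass at least $\tau$.

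Divide each cell of mass $p>n\tau^2$ into $\lceil p/(n\tau^2)\rceil$ *blocks* of equal mass. Every other cell is a single block. Let $\mathcal I$ be the family of blocks. It has at most $1+1/\tau+1/(n\tau^2)\le3n$ members.

By maximality of the cells, a noisy interval is covered by two consecutive cells. So it has a subinterval $J$, within one cell, with $|E_n(J)|>\tau/2$.

The number of these $J$ that have a block boundary in their interior is at most the number of blocks in divided cells. Each such block has mass at least $n\tau^2/2$, and so contributes at least $e^{-2}$ to the sum in (7).

It remains to count the $J$ inside a given block, of mass $q\le n\tau^2$. There are at most $4/\tau\le4n$ of them, because $E_n$ has total variation at most $2$. If there are at least $m$, one has mass at most $q/m$.

Write $F_n=U_n\circ F$, and divide the image of the block under $F$ into $m$ equal parts. The image of that $J$ is covered by two parts. On one of them, $U_n(u)-u$ moves by more than $\tau/8$ from its initial value. By (4), the probability of this is at most
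$$2m\left(e^{-a_0mn\tau^2/q}+e^{-a_0n\tau}\right).$$
Sum over $m\le4n$, using $n\tau^2/q\ge1$, and then over the blocks. This proves (7).

**Step 3: passing to a smaller threshold.** Let $B\ge1$ and $A\ge32(2B+1)/a_0$ be integers, and let $\tau=At$. We show that every family $\mathcal I$ of $\tau$-quiet intervals satisfies
$$\sum_{I\in\mathcal I}e^{-a_0n\tau^2/F(I)}\le\frac{w_n(2t)+\nu_t(F)-\nu_\tau(F)}B+(\#\mathcal I)\exp\left(-\frac{a_0nt}{32(2B+1)}\right). \tag{8}$$
Put $K=4A(2B+1)$. The intervals of mass below $8K\tau$ are accounted for by the last term.

Suppose $R$ of the remaining intervals each contain a family of $B+2$ $t$-valleys. Take a largest family of $\tau$-valleys. A quiet interval contains none of its members, so it overlaps at most two. Delete the overlapped members and insert the new valleys. This shows $\nu_t(F)\ge\nu_\tau(F)+BR$. These $R$ intervals thus contribute at most $(\nu_t(F)-\nu_\tau(F))/B$.

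Let $I$ be any other interval, with mass $p\ge8K\tau$. Cut it into $2B+1$ parts of equal length. At least $B$ of the parts are not $t$-valleys. Each of those has a half $J$ in which either all bends are at most $t$, or all are at least $-t$. The two cases are symmetric, so assume the first.

Let $G$ be the GCM of $F$ on $J$. Then $0\le F-G\le t$, and $G$ lies at most $2\tau$ below its chord. On the middle half of $J$, the slope of $G$ therefore varies by at most $16\tau/|J|$.

Cut this middle half into $A$ equal pieces. On one of them, $J'$, the slope varies by at most $16t/|J|$. There $G$ lies at most $8t/A\le t$ below its chord over $J'$. Hence $F$ is within $t$ of that chord, and $J'$ is $2t$-flat.

Since $|J'|=|I|/K$ and $I$ is $2\tau$-flat, we have $F(J')\ge p/K-4\tau\ge p/(2K)$. As $8K\le a_0A^2$,
$$e^{-n(2t)^2/F(J')}\ge e^{-8Knt^2/p}\ge e^{-a_0n\tau^2/p}.$$
Each such $I$ supplies $B$ intervals $J'$, and all of these together form a family. So these $I$ contribute at most $w_n(2t)/B$. This proves (8).

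**Conclusion.** Take $L\ge2$, so that $t\ge1/n$, and put $g=N-\nu_\tau(F)$. Both $t$ and $2t$ exceed the critical radius, and $\nu_t$ is non-increasing in $t$. Hence
$$g\ge1,\qquad\nu_t(F)-\nu_\tau(F)<g,\qquad w_n(2t)<N-\nu_{2t}(F)\le g.$$
Combine (7) and (8), and let $O$ increase to $\mathbb R$. By (6) and Markov's inequality,
$$P(\nu_{2\tau}(F_n)\ge N)\le\frac{EQ_\tau(\mathbb R)}g\le\frac{2C_0}B+4C_0\,n^{3-a_0L/(64B+32)}.$$
Choose $B$, and then $L$, to make this at most $\delta$ for all $n\ge2$. $\square$

**Proof of Lemma 3**

Sampling may destroy some valleys of $F$. We show that it then creates more than it destroys.

Put $\eta=\delta/3$ and choose an integer $B\ge8\cdot4^6/\eta^2$. Next choose an integer $R\ge24$ so large that $K\equiv6B(R+1)$ satisfies $9216K/R^2\le1/10$. Set $\epsilon=2/R$ and $s=\epsilon t$. Finally, take $L$ so large that $t\ge L\ell_n$ implies
$$ns\ge1,\qquad20ne^{-nt/(40K)}\le\eta/4,\qquad2ne^{-nt/5}\le\eta. \tag{9}$$

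Define $\bar w$ in the same way as $w_n(t)$, but with the weights $\exp(-nt^2/(10F(I)))$. Then $w_n(t)\le\bar w<\infty$.

**Step 1: lost valleys.** Fix a family $\mathcal V$ of $\nu_t(F)$ $t$-valleys.

A bend greater than $t$ can be localized as follows. Subtract the chord from $F$, and take a point where the difference is largest. On each side, take the nearest point where the difference has dropped by $t$. These three points have bend exactly $t$, and they span a $t$-flat interval of some mass $p\ge t$. Negative bends are localized in the same way. Doing so in every member of $\mathcal V$ produces a family of $2\nu_t(F)$ $t$-flat intervals.

At each of these triples, $\beta_{F_n}$ is the sample mean of $\lambda1_{(a,x]}-(1-\lambda)1_{(x,b]}$. This function has range of length $1$ and variance at most $p$. By Bernstein's inequality, $\beta_{F_n}$ deviates from $\beta_F$ by $t/2$ or more in the direction of zero with probability at most $\exp(-nt^2/(10p))$.

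Let $S^-$ be the number of members of $\mathcal V$ that are not $s$-valleys of $F_n$. Since $s<t/2$, we have
$$ES^-\le\bar w. \tag{10}$$

If $\bar w\le\eta$, the hypothesis forces $\nu_t(F)\ge N$. Also $S^-=0$ with probability at least $1-\eta$, which proves the lemma in this case. From now on assume $\bar w>\eta$.

**Step 2: new valleys.** Use $e^{-x}\le(2/x)e^{-x/2}$ and (9). In any family, the intervals of mass below $2Kt$ have total weight at most $20ne^{-nt/(40K)}\le\bar w/4$. So there is a family of $t$-flat intervals, each of mass at least $2Kt$, with total weight at least $\bar w/2$.

Consider one of these intervals, of mass $p$. Cut it into $K$ pieces of equal length. Arrange the pieces into $B$ consecutive *groups*, each made of six *stretches* of $R+1$ pieces.

A *probe* is a union of two adjacent pieces in a stretch, and its bend is taken at its endpoints and midpoint. By flatness, each piece has mass within $2t$ of $p/K$, and each probe has mass
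$$q\ge2p/K-2t\ge p/K\ge2t\ge24s.$$

The bends of $F$ over the $R$ probes of a stretch telescope to half the difference between the masses of its first and last pieces. Their sum lies in $[-2t,2t]$. So one of the bends is at least $-s$, and one is at most $s$. Select a probe of the first kind in each odd stretch, and a probe of the second kind in each even stretch.

Call a group *successful* if the bend of $F_n$ exceeds $s$ on its three odd probes and is below $-s$ on its three even probes. A successful group contains a family of three $s$-valleys of $F_n$.

Over the whole family, at most $1/(2t)\le n$ probes are selected. By Bernstein's inequality and (9), with probability at least $1-\eta$ each selected probe contains between $nq/2$ and $2nq$ observations. Condition on such counts. The numbers of observations in the left halves of the probes are then independent binomials.

Take an odd probe with $m$ observations. The number in its left half is $\mathrm{Bin}(m,\pi')$, with $\pi'\ge\frac12-s/q$. The bend of $F_n$ exceeds $s$ if this number is at least $j\equiv\lceil m/2+2ns\rceil$.

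Put $\pi=1-j/m$. Since $j\le m/2+3ns$, we have
$$\tfrac14\le\tfrac12-6s/q\le\pi\le\tfrac12-s/q\le\pi',\qquad\frac{(j-m\pi)^2}{m\pi(1-\pi)}\le\frac{384ns^2}q.$$
By (5) and monotonicity in the success probability, the probe has the desired bend with probability at least $\frac14\exp(-384ns^2/q)$. Even probes are symmetric. A group is therefore successful with conditional probability at least
$$4^{-6}\exp\left(-\frac{9216K}{R^2}\cdot\frac{nt^2}p\right)\ge4^{-6}\exp\left(-\frac{nt^2}{10p}\right).$$

The total number $S^+$ of successful groups is conditionally a sum of independent indicators. Its conditional mean $\mu$ is at least $4^{-6}B\bar w/2\ge4\bar w/\eta^2$. By Chebyshev's inequality, $S^+\ge2\bar w/\eta^2$ except with conditional probability at most $4/\mu\le\eta$.

**Conclusion.** By (10), $S^-\le\bar w/\eta$ with probability at least $1-\eta$. So $S^+-S^-\ge\bar w$ with probability at least $1-3\eta$.

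A group is $t$-flat, so it contains no member of $\mathcal V$ and overlaps at most two. Delete from $\mathcal V$ the lost members and those that overlap a successful group. Then add three valleys from each successful group. This gives
$$\nu_s(F_n)\ge\nu_t(F)-S^--2S^++3S^+\ge\nu_t(F)+\bar w\ge N-\tfrac12.$$
The left side is an integer, so it is at least $N$. $\square$

**Proof of Theorem 1**

Write $r=r_{n,N}(F)$. Apply Lemmas 2 and 3 with $\delta/2$ and a common $L$.

Lemma 2 with $t=2r+L\ell_n$, followed by Lemma 1(ii), gives $D_N(F_n)\le2At+3/n$ with probability at least $1-\delta/2$. This is the upper bound.

The lower bound is immediate if $r\le2L\ell_n$. Otherwise, some $t>r/2$ satisfies the hypotheses of Lemma 3. Lemma 1(i) then gives $D_N(F_n)\ge\epsilon r/4$ with probability at least $1-\delta/2$. $\square$

**Proof of Theorem 2**

If $F\notin\mathcal U_N$, Lemma 1 gives $D_N(F)>0$, and $\nu_t(F)\ge N$ for $t<D_N(F)$. So $r_{n,N}(F)\ge D_N(F)$, and both parts follow from Theorem 1. Assume now that $F\in\mathcal U_N$, so that $\nu_t(F)\le N-1$ for all $t$.

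(i) If $F$ is affine on an interval of mass $p>0$, cut that interval into $3N$ equal parts. This shows $r_{n,N}(F)\ge\sqrt{p/(3Nn)}$, and (1) fails by Theorem 1.

Suppose there is no such interval, and let $\omega(t)$ be the supremum of the masses of $t$-flat intervals. We claim that $\omega(t)\to0$ as $t\to0$. Given $m$, choose $x_i$ with $F(x_i)=i/m$ for $0<i<m$. For small $t$, none of the intervals $[x_i,x_{i+1}]$ is $t$-flat. Every interval of mass greater than $3/m$ contains one of them, so $\omega(t)\le3/m$.

Since $e^{-x}\le x^{-2}$, we have $w_n(t)\le\omega(t)/(nt^2)^2$. For each $\epsilon>0$,
$$\sup_{t\ge\epsilon/\sqrt n}w_n(t)\le\max\left\{\epsilon^{-4}\omega(n^{-1/4}),\ 1/n\right\}\to0.$$
Thus $\sqrt n\,r_{n,N}(F)\to0$, and Theorem 1 gives (1).

(ii) Choose a compact interval $J$ on which $F$ is convex or concave, with one-sided slopes in some $[f_0,f_1]\subset(0,\infty)$. Cut it into $2m$ equal parts, where $m=\lceil(f_1|J|/t)^{1/2}\rceil$.

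On at least $m$ parts the slope varies by at most $f_1/m$. These parts are $t$-flat and have mass at least $f_0|J|/(2m)$. For small $t$, and constants $c,C$ depending on $F$,
$$w_n(t)\ge ct^{-1/2}\exp(-Cnt^{3/2}).$$
At $t=c_1\ell_n^{2/3}$, this tends to infinity if $Cc_1^{3/2}<1/3$. Hence $r_{n,N}(F)\ge c_1\ell_n^{2/3}$ for large $n$. The last assertion follows from Theorem 1. $\square$

**Proof of Lemma 4**

We may assume that $p=F(I)>0$ and that $f$ is decreasing. After shrinking $I$ without changing its mass, we may also assume $f>0$ on its interior.

The function $\phi=f\circ F^{-1}$ satisfies $(\log\phi)'\le-b$, so $\phi(v+p/2)\le e^{-bp/2}\phi(v)$. Lengths are integrals of $1/\phi$. Hence the two parts of $I$ of equal mass have lengths $l_1,l_2$ with $l_2\ge e^{bp/2}l_1$. The bend at the dividing point gives
$$t\ge\frac p2\cdot\frac{l_2-l_1}{l_2+l_1}\ge\frac p2\tanh\frac{bp}4\ge\frac{bp^2}9.\qquad\square$$

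**Proof of Theorem 3(i)**

Constants may now depend on $F$. Near $z\in\mathcal Z$, Taylor's theorem shows that $|f'|/f^2$ has order $|x-z|^{k_z-2}$ if $f(z)>0$, and tends to infinity if $f(z)=0$. So for $0<d\le1$, we have $|f'|\ge cd^{k-2}f^2$ outside the $d$-neighborhood of $\mathcal Z$.

Consider a family of $t$-flat intervals, each of mass at least $u$. Put $d=C_1(t/u^2)^{1/(k-2)}$, with $C_1$ large.

If $d\le1$, Lemma 4 shows that each interval has mass at most $u/2$ outside the $d$-neighborhood of $\mathcal Z$. Since $f$ is bounded, there are at most $Cd/u$ intervals. If $d>1$, there are at most $1/u\le d/u$. In both cases, their number is at most $C(t/u^k)^{1/(k-2)}$.

Thus, for any $a>0$ and any family $\mathcal I$ of $t$-flat intervals,
$$\sum_{I\in\mathcal I}e^{-ant^2/F(I)}=\int_0^\infty\#\{I:F(I)\ge ant^2/y\}\,e^{-y}\,dy\le C_a(n^kt^{2k-1})^{-1/(k-2)}. \tag{11}$$
Let $\psi$ be the minimum in the statement. By (3) and (11), $w_n(t)<s/2$ for all $t\ge C\psi$. Since $\nu_t(F)\le M-1$, this gives $r_{n,N}(F)\le C\psi$.

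For the lower bound, Lemma 1 shows that $\nu_t(F)=M-1$ for all small $t$. Take $z\in\mathcal Z_*$. On a fixed interval to the right of $z$, we have $f\ge f_0>0$ and $|f'(x)|\le C(x-z)^{k-2}$.

Put $t=c\psi$, and lay out $3s$ adjacent intervals of length $l=nt^2/f_0$, starting from $z$. For small $c$ they fit in the fixed interval, because $snt^2\le c^2$. Their bends are at most
$$Cl^2(sl)^{k-2}\le C's^{k-2}n^kt^{2k}\le C'c^{2k-1}t\le t.$$
Each has mass at least $nt^2$, so $w_n(t)\ge3s/e\ge s$. Hence $r_{n,N}(F)\ge c\psi$. $\square$

**Proof of Theorem 3(ii)**

Put $h=n^{-1/(2k-1)}$, so that $nh^{2k}=h$ and $\ell_n=o(h^k)$. It is enough to treat $D_M(H_n)$. For $z\in\mathcal Z_*$, define
$$X_{n,z}(u)=h^{-k}\left[H_n(z+hu)-H_n(z)-f(z)hu\right].$$
By the strong approximation and Taylor's theorem, these processes converge jointly in distribution, uniformly on compact sets, to
$$X_z(u)=\sqrt{f(z)}\,W_z(u)+\gamma_zu^k,\qquad\gamma_z=F^{(k)}(z)/k!,$$
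where the $W_z$ are independent two-sided Brownian motions.

Let $d_{z,T}(X)$ be the uniform distance on $[-T,T]$ from $X$ to the functions $g$ for which $g/\gamma_z$ has the shape of $u^k$. This functional is $1$-Lipschitz. The variables $Y_T\equiv\max_zd_{z,T}(X_z)$ increase to a limit $Y\in[0,\infty]$. Rescaling $u$ by $(f(z)/\gamma_z^2)^{1/(2k-1)}$ shows that $Y$ has the law claimed in the theorem.

**Step 1: lower bound.** In computing $D_M(H_n)$, we may restrict to continuous $G\in\mathcal U_M$. Indeed, $G$ can jump only at the right end of a convex piece. Replacing the jump by a short chord preserves the shape, and increases the distance to $H_n$ by an arbitrarily small amount.

Fix disjoint neighborhoods of the points of $\mathcal Z$. The derivative $f'$ changes sign in exactly $2M-1$ of them. If $G\in\mathcal U_M$ is uniformly close enough to $F$, it has bends of both signs in each of these. Each must then contain one of the $2M-1$ cut points of $G$. No cut points remain, so $G$ has the same convexity pattern as $F$ on every one of the neighborhoods.

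Since $\rho(H_n,F)\to_p0$, it follows that $h^{-k}D_M(H_n)\ge\max_zd_{z,T}(X_{n,z})$ with probability tending to one. Letting $n$ and then $T$ tend to infinity, we obtain
$$\liminf_nP(h^{-k}D_M(H_n)>y)\ge P(Y>y). \tag{12}$$
By part (i) and Theorem 1, the sequence $h^{-k}D_M(H_n)$ is tight. Hence $Y<\infty$ almost surely.

**Step 2: approximation away from $\mathcal Z_*$.** Fix $\epsilon\in(0,1)$ and $T\ge1$, and put $\tau=\epsilon h^k$. Remove the windows $(z-Th/2,z+Th/2)$ for $z\in\mathcal Z_*$, and cut the line at the other points of $\mathcal Z$. On each remaining piece $F$ is convex or concave. Let $\Gamma$ be the GCM or the LCM of $H_n$ on that piece, accordingly.

If the pieces contain no $\tau$-noisy interval, Step 1 of the proof of Lemma 2 gives, for large $n$,
$$|\Gamma-H_n|\le2\tau+2/n\le3\epsilon h^k. \tag{13}$$

Consider the points of these pieces at distance at least $h/T$ from $\mathcal Z\setminus\mathcal Z_*$. For large $n$, they satisfy
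$$|f'|\ge c\min\{(Th)^{k-2},(h/T)^{k-3}\}f^2=c(Th)^{k-2}f^2.$$
By Lemma 4, a $2\tau$-flat interval $I$ within a piece has mass at most
$$Ch/T+C\sqrt{\tau/(Th)^{k-2}}\le C'h/\sqrt T.$$
Thus $n\tau^2/F(I)\ge c\epsilon^2\sqrt T$.

Split each exponent in the sum in (7) into two halves. Bound one half by this inequality, and sum the other using (11). Exhausting the unbounded pieces by compact intervals, we find that (13) fails with probability at most
$$C_\epsilon\exp(-c\epsilon^2\sqrt T)+o(1). \tag{14}$$

**Step 3: approximation near $\mathcal Z_*$.** Let $d_{z,T,K}$ be $d_{z,T}$ with the functions $g$ restricted to be $K$-Lipschitz. Piecewise linear interpolation, on a grid containing any switch point, preserves shape. So $d_{z,T,K}(X_z)\downarrow d_{z,T}(X_z)$ as $K\to\infty$.

Put $y_n=3\epsilon+\max_zd_{z,T,K}(X_{n,z})$. Choose $K$-Lipschitz functions $g_z$ of the required shapes with $|g_z-X_{n,z}|\le y_n$ on $[-T,T]$. In the original coordinates their slopes are at least $f(z)-Kh^{k-1}$, which is positive for large $n$.

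Consider the midpoint bends of $X_z$ on the four intervals $\pm[T/2,3T/4]$ and $\pm[3T/4,T]$. Each is a non-zero multiple of $T^k$ plus $O_p(\sqrt T)$.

Given $\eta>0$, choose $T$ so large that the first term of (14) is below $\eta$. Increase $T$ so that, with probability at least $1-\eta$, all these bends have the sign of their deterministic parts and exceed $4(Y+4\epsilon)$ in absolute value. Then choose $K$ so that $\max_zd_{z,T,K}(X_z)\le Y+\epsilon$ with probability at least $1-\eta$.

By joint convergence, the following event has probability at least $1-4\eta$ for large $n$: (13) holds, and the corresponding bends of $X_{n,z}$ have those signs and exceed $4y_n$ in absolute value.

**Step 4: joining the approximations.** On this event, we join $g_z$ to $\Gamma$ within $[T/2,T]$, working in the local coordinates. We treat the case where $F$ is concave there. The convex case and the interval $[-T,-T/2]$ follow by reflection.

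Here $\Gamma$ is concave and $0\le\Gamma-X_{n,z}\le3\epsilon\le y_n$. Let $\Lambda$ be a supporting line of $\Gamma$ at $3T/4$, lowered by $y_n+3\epsilon$. Then $\Lambda\ge X_{n,z}-y_n-3\epsilon$ throughout $[T/2,T]$. At $3T/4$, we have $\Lambda\le g_z$ and $\Lambda<\Gamma$.

At each of $T/2$ and $T$, the supporting line exceeds $\Gamma$ by at least the adjacent midpoint bend of $\Gamma$. That bend is greater than $4y_n-3\epsilon$. So $\Lambda>\Gamma+y_n\ge g_z$ at both endpoints.

Follow $g_z$ until it first meets $\Lambda$ in $[T/2,3T/4]$. Then follow $\Lambda$ until it meets $\Gamma$ in $[3T/4,T]$, and continue along $\Gamma$. Both corners are concave. If $g_z$ has not yet switched from convex to concave at the first corner, that corner becomes the switch point.

The convex function $\Lambda-\Gamma$ is at most $y_n$ at both corners, and hence between them. The joined function is therefore within $y_n+3\epsilon$ of $X_{n,z}$.

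In the original coordinates, $\Lambda$ has non-negative slope, because $\Gamma$ is non-decreasing. Making all the joins thus produces a df in $\mathcal U_M$ within $h^k(y_n+3\epsilon)$ of $H_n$.

**Conclusion.** We have shown that
$$\limsup_nP(h^{-k}D_M(H_n)\ge y)\le P(Y+7\epsilon\ge y)+5\eta.$$
Let $\eta,\epsilon\to0$. With (12), this gives $h^{-k}D_M(F_n)\to_dY$. The lower bounds in part (i) and Theorem 1 show that $Y>0$ almost surely. Since $Y$ is a maximum of finitely many independent positive multiples of $\zeta_k$, we also have $0<\zeta_k<\infty$ almost surely. $\square$
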